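\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb R}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eu}{\mathrm e}
\newcommand{\low}{\mathrm{low}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Redundancy and Convergence of Chen--Fliess Series]{The Redundancy Needed to Preserve Convergence of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rewriting a Chen--Fliess series as a power series in generators of the shuffle algebra reduces the number of integrals to be computed. At least $L(n)$ generators of degree $n$ are required, where $L(n)$ counts the Lyndon words of length $n$. This paper determines how closely this minimum can be approached without losing convergence, for homogeneous generators over a finite alphabet with at least two letters. For every $\epsilon>0$, a fixed family with at most $(1+\epsilon)L(n)$ generators in each degree is constructed in which every locally convergent series has an expansion converging absolutely and uniformly for small inputs and times. For any family with $(1+o(1))L(n)$ generators, in contrast, there is a globally convergent series all of whose expansions diverge for generic inputs on every time interval. The trade-off is found up to constants depending on the alphabet. As $\epsilon\to0$, the least worst case factor by which the radius of convergence of the majorant series must shrink has order $\log(1/\epsilon)/\log\log(1/\epsilon)$.
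\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Chen--Fliess series describes an input-output system as a weighted sum of iterated integrals \cite{Fliess}. If the weights grow at most factorially, the sum converges absolutely for small inputs and times \cite{GW}. Most of the integrals are algebraically superfluous. Over an alphabet with $q$ letters there are $q^n$ of order $n$, whereas the shuffle algebra has only $L(n)\sim q^n/n$ free generators of that degree, for example, the Lyndon words \cite{Radford,Reutenauer}. Gray, Raza, Berlin, and Duffaut Espinosa \cite{GRBD} proposed to exploit this by applying a transduction that rewrites the series in Lyndon monomials. Their aim was to minimize the number of integrals while retaining local convergence. It is stated in \cite[Section 4.4]{GRBD} that the Lyndon transduction retains it, but Example~\ref{ex:lyndon} below shows that this fails in general. The goal of this paper is to settle the underlying question: how much of the redundancy can be removed, by any choice of homogeneous generators, if convergence is to survive?

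The earlier work nearest to this question falls into three groups.
\begin{itemize}
\item[i)] Homogeneous generating sets of the shuffle algebra are characterized by Diehl, Lyons, Prei\ss, and Reizenstein \cite{DLPR}; see also \cite{SDLPR}. One motivation given in \cite{DLPR} is a stable two-stage procedure, in which some integrals are measured and the rest are computed as polynomials in them. The generation theorems are algebraic, and they do not address convergence of the resulting series.
\item[ii)] For analytic state space systems, the Magnus expansion can diverge \cite{BLM}, while Sussmann's product \cite{Sussmann} was recently shown to converge locally by Le Borgne and Marbach \cite{LM}. These results concern particular free coordinates and finite dimensional systems. The generating series here are arbitrary, as in \cite{GRBD}, and the generators may satisfy relations.
\item[iii)] Boedihardjo and Geng \cite{BG} proved that a nontrivial signature of a path of finite length has only finitely many vanishing levels. The lower bound below also comes from a conflict between gaps in the degrees and factorial decay. It must, however, be established in quotient algebras that need not have any nontrivial points.
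\end{itemize}

The answer is that any positive proportion of extra generators suffices, and a vanishing proportion does not. More precisely, allow $(1+\epsilon)L(n)$ homogeneous generators of degree $n$, where $q\geq2$. Then the best possible worst case loss in the radius of convergence of the majorant series has order
\[
\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad \epsilon\to0
\]
(Theorem~\ref{th:main}). With $(1+o(1))L(n)$ generators, some globally convergent series has no expansion that converges for all inputs in any ball, however its terms are ordered (Theorem~\ref{th:divergence}).

The construction starts from the free generators defined by the Dynkin operator. Those of large degree can be split off from a word at a controlled cost. What is left is a polynomial in generators of small degree. A truncated inclusion-exclusion, modeled on the Brun--Hooley sieve \cite{FH}, expresses it in terms of a space of very small dimension, and this space supplies the extra generators. The lower bound uses a rewriting of shuffle products that resembles the reduction to strict partitions for Schur $Q$-functions \cite[Section III.8]{Macdonald}. It shows that convergence forces all long products of generators from a narrow band of degrees into the ideal of relations. Counting dimensions then gives the number of relations.

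Section~\ref{sec:prelim} collects the preliminaries. Generating systems are defined in Section~\ref{sec:systems}, where the main theorems are stated. The construction is given in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:efficiency} describes the computational consequences, and the last section concludes. Three technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$ with $q:=m+1\geq2$. The words over $X$ form the set $X^\ast$, those of length $k$ form $X^k$, and $\emptyset$ is the empty word. A series is written as $c=\sum_\eta(c,\eta)\eta$, and $c_k$ is its homogeneous part of degree $k$. The polynomials under the shuffle product $\sh$ form a graded commutative algebra $A=\bigoplus_kA_k$. For $p\in A$, put
\[
|p|_1=\sum_\eta|(p,\eta)|,\qquad \norm p=\sum_\eta\frac{|(p,\eta)|}{|\eta|!}.
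\]
Words of lengths $i$ and $j$ have $\binom{i+j}{i}$ shuffles, so $\norm{p\sh p'}\leq\norm p\norm{p'}$. The letter $C$ denotes constants that depend only on $q$ unless stated otherwise.

\subsection{Chen--Fliess series}

For $u\in L_1^m[0,\Delta]$ and $u_0=1$, set $E_\emptyset[u]=1$ and
\[
E_{x_i\eta}[u](t)=\int_0^tu_i(s)E_\eta[u](s)\,ds,\qquad F_c[u]=\sum_\eta(c,\eta)E_\eta[u].
\]
On $A$, the map $p\mapsto F_p$ is injective and satisfies $F_{p\sh p'}=F_pF_{p'}$ \cite{Fliess}. With $R(u,t)=\int_0^t\max_{0\leq i\leq m}|u_i(s)|\,ds$,
\begin{equation}\label{eq:basic}
|F_p[u](t)|\leq\norm pR(u,t)^k,\qquad p\in A_k.
\end{equation}
Define $M(c)=\limsup_k\norm{c_k}^{1/k}$. The series $c$ is {\em locally convergent} if $M(c)<\infty$. This is equivalent to the usual condition $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$ for some $K,M>0$. If $M(c)=0$, then $F_c[u](t)$ converges absolutely for every integrable input and every $t$, and $c$ will be called {\em globally convergent}.

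\subsection{The shuffle algebra}

By Radford's theorem, $A$ is a polynomial algebra with $L(n)$ generators of degree $n$ \cite[Theorem 6.1]{Reutenauer}. Here
\begin{equation}\label{eq:L}
\sum_{j\mid n}jL(j)=q^n,\qquad \frac{q^n}{2n}\leq L(n)\leq\frac{q^n}n.
\end{equation}
Consequently, every homogeneous generating family has a subfamily with exactly $L(n)$ members of degree $n$ that generates $A$ freely. It is obtained by selecting in each degree a basis modulo products.

The left shift $\alpha^{-1}$ deletes the prefix $\alpha$ from a word and annihilates words without this prefix. Shifts by letters are derivations of $A$. The {\em convolution} of two linear maps on $A$ is
\[
(f*g)(v)=\sum_{\alpha\in X^\ast}f(\alpha)\sh g(\alpha^{-1}v).
\]
Its unit is $\mathbf 1:v\mapsto(v,\emptyset)\emptyset$. The inverse of $\id$ is the antipode $S$, which reverses a word $\eta$ and multiplies it by $(-1)^{|\eta|}$. Two standard facts hold for maps with values in any commutative $\re$-algebra, in particular, in a quotient of $A$. A convolution of algebra homomorphisms is an algebra homomorphism. If $f$ vanishes on $\emptyset$ and on all shuffles of two nonempty words, then $\exp_*(f)=\sum_jf^{*j}/j!$ is an algebra homomorphism with convolution inverse $\exp_*(-f)$.

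For $a\geq1$, let $J_a$ be the ideal and $A^{<a}$ the unital subalgebra generated by the nonempty words of length less than $a$. Thus, $J_1=0$. The algebra $A^{<a}$ is invariant under left shifts.

\subsection{Dynkin coordinates}

Let $\mathcal D\eta=|\eta|\eta$ and $\rho=\mathcal D*S$, so that
\begin{equation}\label{eq:dynkin}
\mathcal D=\rho*\id.
\end{equation}
The map $\rho$ is the adjoint of the Dynkin operator $x_{i_1}\cdots x_{i_n}\mapsto[x_{i_1},[\ldots,x_{i_n}]]$, whose range consists of the Lie polynomials. It satisfies $\rho(\emptyset)=0$, $\rho(x_i)=x_i$, and
\[
\rho(x_i\eta x_j)=x_i\rho(\eta x_j)-x_j\rho(x_i\eta);
\]
see \cite[Chapter 1]{Reutenauer} and \cite[Section 2]{DLPR}. Hence, $|\rho(\eta)|_1\leq2^{|\eta|}$, and $W_n:=\rho(A_n)$ has dimension $L(n)$. By \eqref{eq:dynkin}, the spaces $W_n$ generate $A$, so any union of bases of the $W_n$ generates it freely. Both $J_a$ and $A^{<a}$ are generated by the $W_n$ with $n<a$.

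\section{Generating Systems and Their Transductions}\label{sec:systems}

\begin{definition}
A {\em generating system} is an alphabet $Y$ of commuting letters, with degrees $|y|\geq1$, together with polynomials $p_y\in A_{|y|}$ that generate $A$. It is assumed that the number $N_Y(n)$ of letters of degree $n$ is finite and, as a normalization, that $\norm{p_y}=1$. Let $\pi:\re[Y]\to A$ be the homomorphism with $\pi(y)=p_y$. A series $\bar c\in\re[[Y]]$ {\em represents} $c$ if $\pi(\bar c_k)=c_k$ for all $k$.
\end{definition}

The degree $|\mu|$ of a monomial $\mu$ is the sum of the degrees of its letters. A representation of $c$ gives the expansion
\begin{equation}\label{eq:expansion}
\sum_\mu(\bar c,\mu)F_{\pi(\mu)}[u](t),
\end{equation}
where $F_{\pi(\mu)}$ is a product of the functions $F_{p_y}$. By \eqref{eq:basic}, it has the {\em majorant series} $\sum_k|\bar c_k|_1R^k$ with $R=R(u,t)$. The radius of convergence of this series is $1/M(\bar c)$, where $M(\bar c):=\limsup_k|\bar c_k|_1^{1/k}$.

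For homogeneous $v\in A$, let $\norm v_Y=\min\{|P|_1:\pi(P)=v\}$. This norm is submultiplicative. Put $\gamma_k=\max_{\eta\in X^k}\norm\eta_Y/\norm\eta$, so that $\norm v_Y\leq\gamma_k\norm v$ on $A_k$.

\begin{definition}
The {\em redundancy} and the {\em loss} of $Y$ are
\[
\varepsilon(Y)=\limsup_{n\to\infty}\frac{N_Y(n)-L(n)}{L(n)},\qquad \Lambda(Y)=\limsup_{k\to\infty}\gamma_k^{1/k}.
\]
\end{definition}

The loss is exactly the worst case factor by which the radius of the majorant series shrinks, as the following theorem shows.

\begin{theorem}\label{th:loss}
Let $Y$ be a generating system.
\begin{itemize}
\item[i)] If $\Lambda(Y)<\infty$, there is a transduction $\tau$, that is, a linear map from series over $X$ to series over $Y$, such that $\tau(c)$ represents $c$ and $M(\tau(c))\leq\Lambda(Y)M(c)$. For $\bar c=\tau(c)$, the expansion \eqref{eq:expansion} converges to $F_c[u]$ absolutely and uniformly on $[0,\Delta]$ whenever $\Lambda(Y)M(c)R(u,\Delta)<1$.
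\item[ii)] There is a series $c$ with $M(c)=1$ all of whose representations satisfy $M(\bar c)\geq\Lambda(Y)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau(\eta)$ be a homogeneous polynomial attaining $\norm\eta_Y$, and extend linearly in each degree. Then $|\tau(c)_k|_1\leq\gamma_k\norm{c_k}$, and the terms of degree $k$ in \eqref{eq:expansion} add up to $F_{c_k}[u]$. This proves i). For ii), take $c=\sum_kk!\,\eta_k$, where $\eta_k$ attains $\gamma_k$.
\end{proof}

\begin{example}\label{ex:lyndon}
Let $\mathcal L$ be the map of \cite{GRBD} that rewrites a series in Lyndon monomials, and let $l_2$ be the letter standing for $x_0x_1$. The matrix of $\mathcal L^{-1}$ is triangular, and its diagonal entry for the monomial $l_2^n$ and the word $(x_0x_1)^n$ is $n!$ \cite[Theorem 6.1]{Reutenauer}. The locally convergent series $c=\sum_n(2n)!\,(x_0x_1)^n$ therefore has $(\mathcal L(c),l_2^n)=(2n)!/n!$. For a constant input $u_1\neq0$, the corresponding terms
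\[
\frac{(2n)!}{n!}\left(\frac{u_1t^2}2\right)^n
\]
are unbounded for every $t>0$. The argument in \cite[Section 4.4]{GRBD} estimates a weighted row sum of the matrix of $\mathcal L$ by the unweighted row sum, which is not valid when the entries have mixed signs. The computations with truncated series in that paper are unaffected.
\end{example}

The main results can now be stated.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[]
\item[i)] For every sufficiently large power of two $U$, there is a generating system with $N_Y(n)\leq(1+U^{-U/4})L(n)$ for all $n\geq1$ and $\Lambda(Y)\leq CU$.
\item[ii)] If $H\geq40$ is an integer, then every generating system with $\varepsilon(Y)<H^{-13H}$ has $\Lambda(Y)\geq H/15$.
\end{itemize}
Consequently, for all sufficiently small $\epsilon>0$,
\[
\frac1C\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\leq\inf_{\varepsilon(Y)\leq\epsilon}\Lambda(Y)\leq C\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
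\]
\end{theorem}

The last statement follows by taking the least admissible $U$ with $U^{-U/4}\leq\epsilon$ and the greatest $H$ with $\epsilon<H^{-13H}$. When the redundancy is zero, it is not only the majorant that diverges.

\begin{theorem}\label{th:divergence}
If $\varepsilon(Y)=0$, there is a globally convergent series $c$ with the following property. For every representation $\bar c$ of $c$ and every $t>0$, the terms of \eqref{eq:expansion} are unbounded for all $u$ in a dense $G_\delta$ subset of $L_1^m[0,t]$.
\end{theorem}

\section{Transductions that Preserve Local Convergence}\label{sec:upper}

Theorem~\ref{th:main}~i) is proved in this section. First, the Dynkin coordinates above a threshold $b$ are separated from the rest. Next, the part lying in $A^{<b}$ is treated by a sieve. Finally, the threshold is chosen monomial by monomial.

\subsection{Separating the coordinates of large degree}

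\begin{lemma}\label{le:separate}
Let $b\geq1$ and $\eta\in X^k$. Then $\eta$ is a sum of terms
\begin{equation}\label{eq:term}
\rho(\alpha_1)\sh\cdots\sh\rho(\alpha_r)\sh v,
\end{equation}
one for each factorization $\eta=\beta_0\alpha_1\beta_1\cdots\alpha_r\beta_r$ with $r\geq0$ and all $|\alpha_j|\geq b$. Here $v\in A^{<b}$ is homogeneous of degree $k'=\sum_j|\beta_j|$, and
\[
\norm v\leq\frac{\big(12(k'/b+r+1)\big)^{k'}}{k'!}.
\]
\end{lemma}

\begin{proof}
The proof uses the differential equation in the dilation parameter, as in the work of Rocha described in \cite[Section 2]{DLPR}. Let $\delta_\lambda\eta=\lambda^{|\eta|}\eta$ and $\Phi(\lambda,\nu)=\delta_\lambda*(S\delta_\nu)$ for $0\leq\nu\leq\lambda\leq1$. Then $\Phi(\nu,\nu)=\mathbf 1$ and $\Phi(1,0)=\id$. By \eqref{eq:dynkin},
\[
\partial_\lambda\Phi=(\lambda^{-1}\rho\delta_\lambda)*\Phi.
\]
Let $\sigma:A\to A^{<b}$ be the algebra homomorphism that fixes $W_n$ for $n<b$ and annihilates it for $n\geq b$. Then $\Psi=\sigma\circ\Phi$ satisfies the same equation with the coefficient reduced by $V(\lambda)$, where $V(\lambda)\alpha=\lambda^{|\alpha|-1}\rho(\alpha)$ for $|\alpha|\geq b$ and $V(\lambda)\alpha=0$ otherwise. Repeated variation of constants gives
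\begin{align}
\Phi(\lambda,\nu)&=\sum_{r\geq0}\int\Psi(\lambda,\lambda_1)*V(\lambda_1)*\Psi(\lambda_1,\lambda_2)*\cdots*V(\lambda_r)*\Psi(\lambda_r,\nu),\label{eq:dyson1}\\
\Psi(\lambda,\nu)&=\sum_{r\geq0}(-1)^r\int\Phi(\lambda,\lambda_1)*V(\lambda_1)*\cdots*V(\lambda_r)*\Phi(\lambda_r,\nu).\label{eq:dyson2}
\end{align}
The integrals are over $\lambda>\lambda_1>\cdots>\lambda_r>\nu$. On a word of length $n$, only the terms with $r\leq n/b$ are nonzero.

Both $\Phi$ and $V$ send a word of length $n$ to a polynomial with $|\cdot|_1\leq2^n$. The multinomial theorem and \eqref{eq:dyson2} then yield, for $|\beta|=n\geq1$,
\[
|\Psi(\lambda,\nu)\beta|_1\leq\sum_{r\leq n/b}\frac{(4r+2)^n}{r!}\leq\big(12(n/b+1)\big)^n.
\]
The resulting bound also holds for $n=0$. Now apply \eqref{eq:dyson1} to $\eta$ with $\lambda=1$ and $\nu=0$. This gives the terms \eqref{eq:term}, where $\norm v$ is at most the product of the numbers $(12(n_j/b+1))^{n_j}/n_j!$ with $n_j=|\beta_j|$. The claim follows from
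\begin{equation}\label{eq:multinomial}
\prod_j\frac{s_j^{n_j}}{n_j!}\leq\frac{(\sum_js_j)^{\sum_jn_j}}{(\sum_jn_j)!},\qquad s_j\geq0.
\end{equation}
\end{proof}

\subsection{A sieve in the shuffle algebra}

The following count is proved in Appendix~\ref{app:count}. It bounds the number of monomials with no factor of degree less than $a$ and at least $T$ factors of degree less than $a'$.

\begin{lemma}\label{le:count}
Let $a<a'$ be powers of two, $T\geq1$ an integer, $n\geq Ta'$, and $0<z\leq\frac34q^a$. Then
\[
\dim\big((J_a+J_{a'}^T)/J_a\big)_n\leq\frac{q^n}a\,z^{-T}(a'/a)^{3z}.
\]
\end{lemma}

\begin{lemma}\label{le:sieve}
Let $U$ be a sufficiently large power of two, and let $b\geq U^5$ be a power of two. There is a graded subspace $G^b\subset A^{<b}$ with the following properties.
\begin{itemize}
\item[i)] $\dim G^b_n\leq U^{-U/3}q^n/n$ for $(U-1)b\leq n\leq2Ub$.
\item[ii)] Every homogeneous $v\in A^{<b}$ of degree $k\leq2Ub$ is a finite sum $\sum_if_i\sh g_i$, where $f_i$ is homogeneous with $\deg f_i\leq b$, $g_i\in G^b_{k-\deg f_i}$, and $\sum_i\norm{f_i}\norm{g_i}\leq\eu^b\norm v$.
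\end{itemize}
\end{lemma}

\begin{proof}
Set $a_*=b/U^4$, and let $a$ range over the powers of two $1,2,\ldots,a_*/2$. Let $Q_a$ be the projection of $A$ onto the degrees in $[a,2a)$, and define
\begin{gather*}
T_a=\big\lceil\sqrt{b/a}\,\big\rceil,\qquad K_a=J_a+J_{2a}^{T_a},\\
\theta_a^\pm=\sum_{j<T_a}\frac{(\pm Q_a)^{*j}}{j!},\qquad \Pi_a=\theta_a^-*\id.
\end{gather*}
The maps $\theta_a^\pm$ take values in $A^{<b}$ and vanish in degrees $2aT_a$ and higher. The map $\Pi_a$ preserves degrees and leaves $A^{<b}$ invariant.

{\em Step 1: identities modulo $K_a$.} A shuffle of two nonempty words with total length less than $2a$ lies in $J_a$. Thus, $\exp_*(\pm Q_a)$ are mutually inverse homomorphisms $A\to A/J_a$. Since $Q_a^{*j}$ takes values in $J_{2a}^j$, they agree with $\theta_a^\pm$ modulo $K_a$. Therefore,
\begin{equation}\label{eq:congruences}
\Pi_a(v\sh v')\equiv\Pi_av\sh\Pi_av',\qquad (\theta_a^+*\Pi_a)(v)\equiv v\pmod{K_a}.
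\end{equation}
If $0<|\eta|<a$, then $\Pi_a\eta=\eta\in J_a$. If $a\leq|\eta|<2a$, then $\Pi_a\eta=-\sum\alpha\sh\beta$, summed over $\eta=\alpha\beta$ with $|\alpha|\geq a$ and $\beta\neq\emptyset$. This is again in $J_a$. By \eqref{eq:congruences},
\begin{equation}\label{eq:kill}
\Pi_a(J_{2a})\subset K_a.
\end{equation}

{\em Step 2: the space $G^b$.} Define by downward recursion
\[
G(a_*)=A^{<b},\qquad G(a)=\Pi_aG(2a)+(K_a\cap A^{<b}),\qquad G^b=G(1).
\]
Fix $n$ as in i), and let $d_a=\dim((G(a)+J_a)/J_a)_n$. From \eqref{eq:kill},
\[
d_a\leq d_{2a}+\dim(K_a/J_a)_n.
\]
Lemma~\ref{le:count} with $z=3/2$ bounds the last term by $2^{9/2}(2/3)^{T_a}q^n/a$. A monomial of degree $n$ in $A^{<b}$ has at least $U-1$ factors, so it lies in $J_b^{U-1}$. Lemma~\ref{le:count} with $z=\sqrt U$ therefore gives
\[
d_{a_*}\leq U^{-(U-1)/2+12\sqrt U}q^n/a_*.
\]
Since $J_1=0$ and $n\leq2Ub$,
\[
nq^{-n}\dim G^b_n\leq2U^{5-(U-1)/2+12\sqrt U}+2^{11/2}U\sum_a\frac ba\Big(\frac23\Big)^{\sqrt{b/a}}.
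\]
The ratios $b/a$ are distinct powers of two exceeding $U^4$, so the last sum is $O(\eu^{-U^2/3})$. This proves i) for large $U$, uniformly in $b$.

{\em Step 3: norms.} For $v\in A_k$ with $k\leq2Ub$,
\begin{equation}\label{eq:omega}
\sum_\alpha\norm{\theta_a^\pm(\alpha)}\norm{\alpha^{-1}v}\leq\omega_a\norm v,\qquad \omega_a:=\eu\,(\eu Ub/a)^{2aT_a}.
\end{equation}
It suffices to check this when $v$ is a word. Cutting off prefixes of lengths $k_1,\ldots,k_j$ contributes a multinomial coefficient, which is at most $\prod_ik^{k_i}/k_i!$. So the ratio of the left side to $\norm v$ is at most
\[
\sum_{j<T_a}\frac1{j!}\bigg(\sum_{i\leq2a}\frac{(2Ub)^i}{i!}\bigg)^j\leq\sum_{j<T_a}\frac{(\eu Ub/a)^{2aj}}{j!}\leq\omega_a.
\]
In particular, $\norm{\Pi_av}\leq\omega_a\norm v$.

It is now shown by downward induction that every $v$ as in ii) is a sum $\sum_if_i\sh g_i$ of products of homogeneous elements, each product of degree $k$, with
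\[
g_i\in G(a),\qquad \deg f_i\leq D_a,\qquad \sum_i\norm{f_i}\norm{g_i}\leq\kappa_a\norm v.
\]
Here $f_i\in A^{<b}$, $D_{a_*}=0$, $\kappa_{a_*}=1$, $D_a=D_{2a}+2aT_a$, and $\kappa_a=3\omega_a^3\kappa_{2a}$. The case $a_*$ is trivial. For the inductive step, decompose each $\alpha^{-1}v\in A^{<b}$ as $\sum_if_{\alpha i}\sh g_{\alpha i}$ with $g_{\alpha i}\in G(2a)$. By \eqref{eq:congruences},
\[
v=\sum_{\alpha,i}\big(\theta_a^+(\alpha)\sh\Pi_af_{\alpha i}\big)\sh\Pi_ag_{\alpha i}+v',\qquad v'\in K_a\cap A^{<b}.
\]
Both $\Pi_ag_{\alpha i}$ and $v'$ belong to $G(a)$. By \eqref{eq:omega}, the products of norms in the sum total at most $\omega_a^3\kappa_{2a}\norm v$. Hence, $\norm{v'}\leq(1+\omega_a^3\kappa_{2a})\norm v$. Including the term $\emptyset\sh v'$ completes the induction.

Finally, $aT_a\leq2\sqrt{ab}$ and $\sqrt{a_*b}=b/U^2$. Summing over the powers of two $a<a_*$ gives
\[
D_1\leq CbU^{-2},\qquad \log\kappa_1\leq C\sum_a\sqrt{ab}\,\log(\eu Ub/a)\leq CbU^{-2}\log U.
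\]
Both are at most $b$ for large $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}~i)}

Let $\mathcal B=\{U^5,2U^5,4U^5,\ldots\}$, and put
\[
\widetilde W_n=W_n+\sum_{b\in\mathcal B:\ (U-1)b\leq n\leq2Ub}G^b_n.
\]
At most two values of $b$ occur in this sum. By \eqref{eq:L} and Lemma~\ref{le:sieve},
\[
\dim\widetilde W_n\leq(1+4U^{-U/3})L(n)\leq(1+U^{-U/4})L(n).
\]
By Auerbach's lemma, $\widetilde W_n$ has a basis of unit vectors whose coordinate functionals have norm one. Let $Y$ be the union of these bases. It is a generating system, and
\begin{equation}\label{eq:auerbach}
\norm g_Y\leq q^n\norm g,\qquad g\in\widetilde W_n.
\end{equation}

Fix $\eta\in X^k$, and expand it in monomials in bases of the $W_n$. For such a monomial, let $\low(b)$ be the total degree of its factors of degree less than $b$. Define its {\em level} to be the largest $b\in\mathcal B$ with $\low(b)\geq Ub$, or $U^5$ if there is none. Whether the level equals $b$ depends only on $k$ and the degrees of the factors of degree at least $b$. It follows that the part of $\eta$ of level $b$ is the sum of some of the terms \eqref{eq:term} for the threshold $b$. Summing over the levels writes $\eta$ as a sum of such terms.

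In a term of level $b$,
\begin{equation}\label{eq:stop}
\low(b')<Ub'\quad\text{for all }b'\in\mathcal B\text{ with }b'>b.
\end{equation}
In particular, $k'=\low(b)\leq\low(2b)<2Ub$. Moreover, either $k'\geq Ub$, or else $b=U^5$ and $k'<U^6$. So $k'$ determines $b$, and each factorization of $\eta$ is used at most once. A factorization is specified by marking each letter as part of a $\beta_j$, as the start of an $\alpha_j$, or as a later letter of an $\alpha_j$. There are thus at most $3^k$ terms.

Consider one term, and relabel the $\alpha_j$ so that their lengths satisfy $k_1\geq\cdots\geq k_r$. Applying \eqref{eq:stop} to the power of two $b'\in(k_j,2k_j]$ gives $k_j+\cdots+k_r+k'\leq2Uk_j$. Summing over $j$,
\[
\sum_jjk_j+rk'\leq2Uk.
\]
Also, $k'/b+r+1\leq3U\eu^{r/U}$ and $\sum_{j\geq1}\eu^{-j/U}\leq U$. Lemma~\ref{le:separate} and \eqref{eq:multinomial} now give
\begin{align*}
\norm v\prod_j\norm{\rho(\alpha_j)}
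&\leq\eu^{(\sum_jjk_j+rk')/U}\,\frac{(36U)^{k'}}{k'!}\prod_j\frac{(2\eu^{-j/U})^{k_j}}{k_j!}\\
&\leq\frac{(38\eu^2U)^k}{k!}.
\end{align*}

Let $\Gamma_n=\max_{j\leq n}\gamma_j$. If $k'<U^6$, then $\norm v_Y\leq\Gamma_{U^6}\norm v$. Otherwise, $Ub\leq k'<2Ub$. The elements $g_i$ in Lemma~\ref{le:sieve}~ii) then have degrees between $(U-1)b$ and $2Ub$, so \eqref{eq:auerbach} applies to them. Hence, $\norm v_Y\leq\eu^bq^{k'}\Gamma_b\norm v$ with $b\leq k/U$. Applying \eqref{eq:auerbach} also to the factors $\rho(\alpha_j)$ yields
\[
\gamma_k\leq(C_1U)^k\max\{\Gamma_{U^6},\Gamma_{\lfloor k/U\rfloor}\},\qquad C_1=114\,\eu^3q.
\]
By induction, $\Gamma_k\leq\Gamma_{U^6}(C_1U)^{kU/(U-1)}$. Therefore, $\Lambda(Y)\leq(C_1U)^{U/(U-1)}\leq2C_1U$ for large $U$. \qed

\section{The Necessity of Redundancy}\label{sec:lower}

The quantitative lower bound is proved first, and divergence for generic inputs is then deduced from it. The {\em weight} of a linear combination will mean the sum of the absolute values of its coefficients.

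\subsection{A lower bound for the loss}

The next lemma, proved in Appendix~\ref{app:unbalance}, replaces a shuffle product by less balanced ones. Its cost has a small exponential rate when $h/k$ is small.

\begin{lemma}\label{le:unbalance}
Let $\alpha,\beta$ be words of length at least $h\geq1$, and let $k=|\alpha|+|\beta|$. Then $\alpha\sh\beta$ is a linear combination, with weight at most $k\binom kh^2$, of products of words $\alpha'\sh\beta'$ such that
\[
|\alpha'|+|\beta'|=k,\qquad |\alpha'|\leq\max\{|\alpha|,|\beta|\}-h.
\]
\end{lemma}

Let $Y[d]$ denote the set of monomials all of whose letters have degrees in $[d,2d)$. The following proposition gives $\gamma_k>(H/15)^k$ for infinitely many $k$, and so implies Theorem~\ref{th:main}~ii).

\begin{proposition}\label{pr:lower}
Let $H\geq40$ be an integer, and suppose $\varepsilon(Y)<H^{-13H}$. For every sufficiently large $d$, there is a word $\eta$ of length $k\in(Hd,3Hd]$ such that every homogeneous $P\in\re[Y]$ with $\pi(P)=\eta$ satisfies
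\begin{equation}\label{eq:lower}
\sum_{\mu\in Y[d]}|(P,\mu)|>(H/15)^k\norm\eta.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $d$ is large and no such word exists. Put $w=\lfloor d/H^4\rfloor$, and let $I_j$ be the set of integers in $[jd,j(d+w)]$. Since $2Hw<d$, each of $I_0,\ldots,I_{2H}$ is disjoint from every other $I_j$. A word with length in $I_j$, $j\leq2H$, is said to have {\em class} $j$.

{\em Step 1: a quotient algebra.} Choose $Y'\subset Y$ that generates $A$ freely, and let $Y_1$ consist of its letters with degrees in $I_1$. Let $\phi_0:A\to\re[Y_1]$ set the other letters of $Y'$ to zero. It annihilates $A_n$ unless $n\in\bigcup_jI_j$. For $n\in I_j$ with $j\leq2H$, every monomial occurring in $\phi_0(A_n)$ has exactly $j$ factors. Let $B$ be the quotient of $\re[Y_1]$ by the ideal generated by
\begin{equation}\label{eq:relations}
\phi_0(p_y),\qquad y\in Y\setminus Y',\quad |y|\in I_2\cup\cdots\cup I_{2H}.
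\end{equation}
Write $\phi:A\to B$ for the induced homomorphism. In degrees up to $2H(d+w)$, it annihilates every word that has no class, as well as every $p_y$ with $|y|\notin I_1$.

Let $\eta$ have class $j\in(H,2H]$ and length $k$. Then $Hd<k\leq3Hd$, so some $P$ with $\pi(P)=\eta$ violates \eqref{eq:lower}. Only monomials with all letter degrees in $I_1$ survive in $\phi(\pi(P))$, and each has $j$ factors. Expand their letters in words, using $|p_y|_1=|y|!\leq(2d)^{|y|}$. This writes $\phi(\eta)$ as the image of a combination of products of $j$ words of class one, with weight at most
\begin{equation}\label{eq:gain}
\frac{(2dH/15)^k}{k!}\leq\Big(\frac{2\eu}{15}\Big)^k\leq\eu^{-Hd}.
\end{equation}

{\em Step 2: long products vanish in $B$.} Call a shuffle product of words {\em admissible} if their classes lie in $\{1,\ldots,2H\}$ and add up to $H^2$. There are finitely many such products. Fix any norm on the vector space $B$, and let $\Theta$ be the largest norm of their images.

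Suppose an admissible product has two factors of the same class $j\leq H$. Apply Lemma~\ref{le:unbalance} to them with $h=Hw+1\leq d$. The resulting weight is at most
\[
\omega:=3Hd\,(3\eu Hd/h)^{2h}.
\]
Each new factor $\alpha'$ is shorter than $jd$. Discard the terms annihilated by $\phi$. In each remaining term, $\alpha'$ has a class $j'<j$, and $\beta'$ has class $2j-j'\leq2H$, since the total length lies in $I_{2j}$. After any empty factor is dropped, the new product is admissible. The sum of the squares of its classes has increased by at least two. This sum never exceeds $2H^3$, so the procedure stops after at most $H^3$ rounds.

At that point, the classes in $\{1,\ldots,H\}$ occur at most once in each product. They add up to at most $H(H+1)/2<H^2$, so some factor has class greater than $H$. Replacing this factor by means of \eqref{eq:gain} gives admissible products again. Hence,
\[
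\Theta\leq\omega^{H^3}\eu^{-Hd}\,\Theta.
\]
As $d\to\infty$, $h/d\to H^{-3}$, and $d^{-1}H^3\log\omega\to2\log(3\eu H^4)$. This limit is less than $H$ for $H\geq40$. Thus, $\Theta=0$ for large $d$. In particular, every monomial in $Y_1$ with $H^2$ factors lies in the ideal generated by \eqref{eq:relations}.

{\em Step 3: counting the relations.} Let $\chi_j$ be the sum of $q^{-|\mu|}$ over the monomials $\mu$ in $Y_1$ with $j$ factors. By \eqref{eq:L},
\[
\chi_1\geq\frac{w+1}{2(d+w)}\geq\frac1{4H^4}.
\]
A monomial with $j$ factors is a letter times a monomial in at most $j$ ways, so $\chi_1\chi_{j-1}\leq j\chi_j$. Therefore, $\chi_{H^2-j}\leq(4H^6)^j\chi_{H^2}$. For large $d$, the hypothesis gives
\[
r_j:=\sum_{n\in I_j}(N_Y(n)-L(n))q^{-n}\leq H^{-13H}\sum_{n\in I_j}\frac1n\leq H^{-13H},\qquad j\geq2.
\]
The polynomials \eqref{eq:relations} are homogeneous both in degree and in the number of factors. By Step 2, their monomial multiples span all monomials with $H^2$ factors. Compare dimensions in each degree $n$, multiply by $q^{-n}$, and sum over $n$. The result is
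\[
\chi_{H^2}\leq\sum_{j=2}^{2H}r_j\chi_{H^2-j}\leq2H\cdot H^{-13H}(4H^6)^{2H}\chi_{H^2}=2H(16/H)^H\chi_{H^2}.
\]
Since $\chi_{H^2}>0$ and $2H(16/H)^H<1$, this is a contradiction.
\end{proof}

\subsection{Divergence for generic inputs}

A large coefficient produces a large term only if the factors of its monomial can be large for the same input. The following lemma, proved in Appendix~\ref{app:inputs}, loses only a factor of order $\sqrt H$ per degree. The gain in \eqref{eq:lower} has order $H$.

\begin{lemma}\label{le:inputs}
Let $t>0$, and let $\mathcal O\subset L_1^m[0,t]$ be nonempty and open. There is a constant $C_2$, depending only on $q$, $t$, and $\mathcal O$, such that for all integers $H,d\geq1$ and all $\mu\in Y[d]$ of degree $1\leq k\leq3Hd$,
\[
\sup_{u\in\mathcal O}|F_{\pi(\mu)}[u](t)|\geq(C_2\sqrt H)^{-k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:divergence}]
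For each $H\geq40$, Proposition~\ref{pr:lower} provides an integer $d_H$ and a word $\eta_H$ of length $k_H$. They can be chosen so that $k_H$ is strictly increasing and $N_Y(n)\leq q^n$ for $n\geq d_H$. The series
\[
c=\sum_{H\geq40}H^{-k_H/4}\,k_H!\,\eta_H
\]
has $M(c)=0$. Let $\bar c$ represent $c$. The set $Y[d_H]$ has at most $(2q)^{k_H}$ monomials of degree $k_H$. By \eqref{eq:lower}, one of them, say $\mu_H$, satisfies $|(\bar c,\mu_H)|\geq(H^{3/4}/(30q))^{k_H}$. For every nonempty open set $\mathcal O$, Lemma~\ref{le:inputs} gives
\[
\sup_{u\in\mathcal O}|(\bar c,\mu_H)F_{\pi(\mu_H)}[u](t)|\geq\bigg(\frac{H^{1/4}}{30qC_2}\bigg)^{k_H}\to\infty.
\]
Each term is continuous in $u$. So for every integer $K$, the inputs for which all these terms are bounded by $K$ form a closed set with empty interior. Baire's theorem completes the proof.
\end{proof}

\section{Consequences for Computing Chen--Fliess Series}\label{sec:efficiency}

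\subsection{Computational efficiency}

Every generator can be computed by one scalar integration, because
\[
F_{p_y}[u](t)=\int_0^t\sum_{i=0}^mu_i(s)F_{x_i^{-1}p_y}[u](s)\,ds,
\]
and each $x_i^{-1}p_y$ is a polynomial in generators of lower degree. Let $L_+(n)=\sum_{j\leq n}L(j)$. With the systems of Theorem~\ref{th:main}~i), at most $(1+\epsilon)L_+(n)$ integrations are needed to reach degree $n$. This is a fraction $(1+\epsilon+o(1))/n$ of the $\sum_{j\leq n}q^j$ integrals in the original series. On the other hand, $L_+(n)\leq CL(n)$. So a total of $(1+o(1))L_+(n)$ generators up to degree $n$ forces $\varepsilon(Y)=0$, and Theorem~\ref{th:divergence} applies. Unlike the count in \cite[Section 5]{GRBD}, this one allows polynomial integrands. It does not include arithmetic operations.

If the terms of \eqref{eq:expansion} are first added exactly within each degree, then the original series is recovered, whatever $Y$ is. Absolute convergence becomes important when the integrals are measured or computed with errors, since cancellations within a degree are then no longer exact. Suppose $\Lambda(Y)M(c)R<1$. Let the exact and the approximate value of each $F_{p_y}[u](t)$ be bounded by $R^{|y|}$ and differ by at most $\delta R^{|y|}$. A monomial of degree $k$ has at most $k$ factors, so the error in the output is at most
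\[
\delta\sum_kk\,|\tau(c)_k|_1R^k<\infty.
\]
This bound does not depend on where the series is truncated.

\subsection{State space systems}

Every word is realized by a nilpotent bilinear system. So the lower bound for the loss also rules out estimates in terms of $\norm{c_k}$ that are uniform over all finite dimensional systems. For a single analytic system, however, no redundancy is needed. The following observation is included to mark this distinction. It is a power series counterpart, in Dynkin coordinates, of the convergence theorem in \cite{LM}.

\begin{proposition}
Let $Y_0$ be a union of Auerbach bases of the spaces $W_n$, so that $N_{Y_0}(n)=L(n)$. Let $c$ be the generating series of a finite dimensional system $\dot z=\sum_ig_i(z)u_i$ with output $h(z)$, where $g_i$ and $h$ are real analytic near $z(0)$. Then the representation $\bar c$ of $c$ over $Y_0$ satisfies $M(\bar c)<\infty$.
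\end{proposition}

\begin{proof}
Here the constants depend on the system. Write $\rho(\alpha)=\sum_y(Z_y,\alpha)p_y$. For $|y|=n$, the polynomial $Z_y\in A_n$ has coefficients bounded by $2^n/n!$. It annihilates $\ker\rho$, so it is a Lie polynomial. Iterating \eqref{eq:dynkin} gives
\[
\bar c=\sum_{r\geq0}\ \sum_{y_1,\ldots,y_r}\frac{(c,Z_{y_1}\cdots Z_{y_r})}{\prod_{j=1}^r(|y_j|+\cdots+|y_r|)}\,y_1\cdots y_r.
\]
Since $(c,x_{i_1}\cdots x_{i_k})=L_{g_{i_k}}\cdots L_{g_{i_1}}h(z(0))$, the numerator equals $L_{f_{y_r}}\cdots L_{f_{y_1}}h(z(0))$, where $f_y$ is the vector field corresponding to $Z_y$. By Cauchy's estimates, $n$ successive Lie derivatives along bounded holomorphic vector fields increase the bound of a function by at most $C^nn!$ times the product of their bounds, on passing to a polydisc of half the radius. Applied to the coordinate functions, this gives $|f_y|\leq C^{|y|}$ on a fixed complex polydisc. Applied again, it bounds each numerator of degree $k\geq1$ by $C^kr!$. The denominator is at least $r!$, and there are at most $(2q)^k$ terms of degree $k$.
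\end{proof}

\section{Conclusions}

Homogeneous generators of the shuffle algebra can preserve the local convergence of all Chen--Fliess series with any prescribed positive redundancy, but not with redundancy zero. For redundancy $\epsilon$, the optimal loss in the radius of the majorant series has order $\log(1/\epsilon)/\log\log(1/\epsilon)$. The results are asymptotic, and the constants in the construction were not optimized for practical truncation orders. Generators that are not homogeneous, and ways of recovering the output other than by power series, were not considered.

\appendix

\section{Proof of Lemma~\ref{le:count}}\label{app:count}

The algebra $A/J_a$ is freely generated by $L(j)$ elements of each degree $j\geq a$. Let $\varphi(n)=q^{-n}\dim(A/J_a)_n$. The logarithmic derivative of its Hilbert series, together with \eqref{eq:L}, gives
\[
n\varphi(n)=\sum_{j=a}^nq^{-j}\bigg(\sum_{i\mid j,\ i\geq a}iL(i)\bigg)\varphi(n-j)\leq\sum_{j=0}^{n-a}\varphi(j).
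\]
Since $\varphi(0)=1$ and $\varphi(n)=0$ for $0<n<a$, induction yields $\varphi(n)\leq1/a$ for all $n\geq1$.

Each monomial to be counted is a product of $T$ generators with degrees in $[a,a')$ and a further monomial. The latter has positive degree because $n\geq Ta'$. The number of such monomials is therefore at most $q^n/a$ times the coefficient of $z^T$ in
\[
\prod_{a\leq j<a'}(1-zq^{-j})^{-L(j)}.
\]
This series has nonnegative coefficients. Since $-\log(1-s)\leq2s$ on $[0,3/4]$, its value at the given $z$ is at most
\[
\exp\bigg(2z\sum_{a\leq j<a'}\frac1j\bigg)\leq\exp\big(2z\log_2(a'/a)\big)\leq(a'/a)^{3z}.
\]
Dividing by $z^T$ bounds the coefficient. \qed

\section{Proof of Lemma~\ref{le:unbalance}}\label{app:unbalance}

For nonempty words $w_1,\ldots,w_n$, define the iterated half-shuffle by $[\,]=\emptyset$ and
\[
[w_1|\cdots|w_n]=x\big(w'\sh[w_2|\cdots|w_n]\big),\qquad w_1=xw',\ x\in X.
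\]
The operator of $[w_1|\cdots|w_n]$ is the iterated integral of $dE_{w_1},\ldots,dE_{w_n}$. Since iterated integrals multiply by shuffling and $p\mapsto F_p$ is injective, the bracket is a shuffle homomorphism from words in the symbols $w_i$ to $A$. The identity $\id*S=\mathbf 1$ for these symbols gives, for $n\geq1$,
\begin{equation}\label{eq:antipode}
\sum_{j=0}^n(-1)^j[w_1|\cdots|w_j]\sh[w_n|\cdots|w_{j+1}]=0.
\end{equation}
Write $\alpha=a_1\cdots a_s\xi$ and $\beta=b_1\cdots b_{s'}\zeta$, where the $a_i,b_i$ are letters and $|\xi|=|\zeta|=h$. Apply \eqref{eq:antipode} to the sequence
\[
a_1,\ldots,a_s,\xi,\zeta,b_{s'},\ldots,b_1.
\]
The term with $j=s+1$ is $\pm\alpha\sh\beta$. There are $n\leq k$ other terms. In each, one bracket is a prefix of $a_1\cdots a_s$ or of $b_1\cdots b_{s'}$, which is taken as $\alpha'$. The other bracket contains $\xi$ and $\zeta$, and its remaining entries are letters. An entry of length $h$ multiplies the number of words in a bracket by at most $\binom kh$, while a letter leaves this number unchanged. So the other bracket is a sum of at most $\binom kh^2$ words. \qed

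\section{Proof of Lemma~\ref{le:inputs}}\label{app:inputs}

Put $D=2d$ and $s=qD$. For $z=(z_{ji})\in\re^s$, where $1\leq j\leq D$ and $0\leq i\leq m$, define
\[
f_p(z)=(p,\eu^{Z_D}\cdots\eu^{Z_1}),\qquad Z_j=\sum_iz_{ji}x_i,
\]
with exponentials and products taken under concatenation. The map $p\mapsto f_p$ is a degree preserving algebra homomorphism from $A$ to polynomials in $z$. Let $f=f_{\pi(\mu)}$.

For a homogeneous polynomial $g=\sum_\nu g_\nu z^\nu$, set $\norm g_B^2=\sum_\nu\nu!\,g_\nu^2$. Bombieri's inequality \cite{BBEM} states in this normalization that $\norm{gg'}_B\geq\norm g_B\norm{g'}_B$ for homogeneous $g,g'$. If $p\in A_n$ and $n\leq D$, the coefficient of $z_{n,i_1}\cdots z_{1,i_n}$ in $f_p$ is $(p,x_{i_1}\cdots x_{i_n})$. Thus, for each letter $y$ of $\mu$ with $|y|=n$,
\[
\norm{f_{p_y}}_B\geq n!/q^n\geq(d/(\eu q))^n.
\]
Hence, $\norm f_B\geq(d/(\eu q))^k$.

Let $\zeta$ be a standard Gaussian vector in $\re^s$. The top degree part of the Hermite expansion of $f$ shows that $\norm f_B^2\leq\mathbb Ef(\zeta)^2$. In addition,
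\[
\mathbb E|\zeta|_1^{2k}\leq s^k\,\mathbb E|\zeta|_2^{2k}\leq(s(s+2k))^k\leq(10q^2Hd^2)^k.
\]
By homogeneity, it follows that
\begin{equation}\label{eq:large}
\max_{|z|_1\leq1}|f(z)|\geq(C\sqrt H)^{-k}.
\end{equation}

It remains to pass to inputs in $\mathcal O$. Let $K=\sup_{u\in\mathcal O}|F_{\pi(\mu)}[u](t)|$. From here on, $C$ may depend on $t$ and $\mathcal O$. Chebyshev's inequality says that a polynomial of degree at most $k$ bounded by one on $[-1,1]$ is bounded by $(2|\lambda|)^k$ at every real $\lambda$ with $|\lambda|\geq1$. The map $u\mapsto F_{\pi(\mu)}[u](t)$ is such a polynomial, up to scaling, on each line. Using lines through the center of a ball in $\mathcal O$ gives $|F_{\pi(\mu)}[u](t)|\leq C^kK$ whenever $\norm{u_i}_{L_1}\leq t$ for all $i$.

Suppose all $z_{j0}>0$, $\sum_jz_{j0}=t$, and $\sum_j|z_{ji}|\leq t$ for each $i$. Then $f(z)=F_{\pi(\mu)}[u](t)$, where $u_i=z_{ji}/z_{j0}$ on the $j$-th of consecutive intervals with lengths $z_{j0}$. By homogeneity, $|f|\leq C^kK$ on the set
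\[
\Omega=\Big\{z:\ z_{j0}>0\text{ for all }j,\ \ \max_i\sum_j|z_{ji}|\leq\sum_jz_{j0}\leq5\Big\}.
\]
Given any $z$ with $|z|_1\leq1$, let $z'_{j0}=|z_{j0}|+1/D$ and $z'_{ji}=0$ for $i\geq1$. Then $z+\lambda z'\in\Omega$ for $1\leq\lambda\leq2$. Chebyshev's inequality at $\lambda=0$ gives $|f(z)|\leq C^kK$. Comparison with \eqref{eq:large} proves the lemma. \qed

\end{document}
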